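# Memory and Arithmetic Lower Bounds for Recurrent Time Series Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The ICRA classifier of Petridis and Kehagias seeks the best of $K$ predictors by a time-invariant recursion that stores $K$ credits and uses only adders and multipliers. We determine what such economies cost when the classifier must converge, with probability one, to the predictor of highest mean score, however small its lead. Scores are independent and identically distributed over time.

First we consider classifiers with $d$ real registers which settle on finite limit sets, pull null sets back to null sets, and have invertible, Hölder continuous Jacobians near their limits. For binary scores of full support, convergence faster than every power of $t$ is possible if and only if $d\ge K-1$. With $K-1$ registers it can be exponential, while any prescribed power is attained with one register.

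Second, we consider schemes whose only memory is a vector of positive credits, updated by a polynomial in the credits and in scores from $[0,1]$. On some score law, such a scheme gives the wrong predictors an expected total credit of order at least $\log T$ by time $T$. An explicit scheme attains this order, whereas under Bayes' rule the total is bounded.

## 1 Introduction

Suppose that $K$ predictors are applied to a time series, and that at time $t$ the $k$-th earns a score $g_t^k$ which decreases with its prediction error. A recurrent decision module reads the scores and must settle on the predictor of highest mean score. Petridis and Kehagias (1996) proposed the Incremental Credit Assignment (ICRA) scheme for this task. They emphasized that it needs only $O(K)$ memory and only adders and multipliers, and that its convergence does not rest on Bayes' rule. In this paper we ask how far these economies can be taken.

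For memory there is a sharp threshold. Within the class of regular classifiers defined in Section 2, one real register is enough for convergence with probability one, at any prescribed polynomial rate (Theorem 7). No number of registers up to $K-2$ does better than a polynomial rate on all score laws (Theorem 5). With $K-1$ registers Bayes' rule converges exponentially. For arithmetic, a correct polynomial update of the credits alone must on some law misassign credit of order $\log T$ (Theorem 6), and this order is optimal (Theorem 8).

Memory in hypothesis testing has mostly been counted in states or bits. Time-invariant finite automata have error bounded away from zero when likelihood ratios are bounded (Hellman & Cover, 1970), while a clock can remove the error (Cover, 1969); see (Berg, Ordentlich & Shayevitz, 2024) for a survey. Trade-offs between bits and regret in the experts problem are proved in (Srinivas et al., 2022). These results do not restrict real registers. For real registers, invariance of domain bounds the dimension of a continuous state from which exact predictions can be recovered; see, for example, (Jenkinson Alvarez, 2026). We require only the correct limiting label, and Theorem 7 shows that this requirement alone gives no such bound. We know of no earlier dimension bound that is forced by the rate of convergence.

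The ICRA update has reappeared in online learning (Freeman et al., 2020). Related linear updates with state-dependent steps are known to achieve small regret in bandit problems (Denisov & Walton, 2020; Zimmert & Marinov, 2024). The scheme of Theorem 8 is a variant of these. Theorem 6 is a converse for all polynomial schemes, and it holds although every score is observed.

In short, our method is to linearize at a limit point. The laws for which this point attracts exponentially are cut out by at most $d$ analytic inequalities. The laws for which it is the right answer form, locally, an orthant with $K-1$ faces. A classical parity argument of real geometry (Andradas, Bröcker & Ruiz, 1996) shows that an orthant cannot be described by fewer inequalities than it has faces.

## 2 Recurrent Time Series Classification

The score vectors $g_t=(g_t^1,\dots,g_t^K)\in[0,1]^K$ are independent and identically distributed (i.i.d.). The components of one vector may be dependent. Put $a_k=E(g_t^k)$. Predictor $m$ is *best* if the gap $\Delta=a_m-\max_{k\ne m}a_k$ is positive. For a finite set $S\subset[0,1]^K$, let $\mathcal P(S)$ be the open simplex of laws with support exactly $S$.

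A *classifier with $d$ registers* consists of a Borel set $X\subset\mathbb R^d$, Borel maps $F_g:X\to X$ for $g\in S$, and disjoint nonempty finite sets $V_1,\dots,V_K\subset X$ with $F_g(V_k)\subset V_k$. Its state evolves by
$$z_t=F_{g_t}(z_{t-1}).$$
It is *consistent* if, for every $p\in\mathcal P(S)$ with a best predictor $m$ and for Lebesgue almost every $z_0$, we have $\operatorname{dist}(z_t,V_m)\to0$ with probability one. It is *regular* if the following hold for every $g\in S$.

**(R1)** The preimage under $F_g$ of a Lebesgue null set is null.

**(R2)** Every ball about a point $v\in\bigcup_kV_k$ meets $X$ in positive measure. Near $v$, the map $F_g$ is the restriction of a map whose Jacobian is Hölder continuous and is invertible at $v$.

Away from the sets $V_k$ the maps may be discontinuous. Thus any finite digital memory can be included free of charge, by letting $X$ consist of several disjoint copies of a region. For a real analytic network on a connected domain, (R1) follows from invertibility of the Jacobian at one point.

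Two examples have as their state a credit vector $q_t$ in the probability simplex, so that $d=K-1$ and $V_k$ is the vertex $e_k$. The first is Bayes' rule with likelihoods $\exp(g_t^k)$:
$$q_t^k=\frac{q_{t-1}^k\exp(g_t^k)}{\sum_jq_{t-1}^j\exp(g_t^j)}.\tag{1}$$
Here $\log(q_t^k/q_t^m)$ is a random walk with drift at most $-\Delta$. So (1) is regular and consistent, and it converges exponentially. Hoeffding's inequality gives $\sum_tE(1-q_t^m)<\infty$ for positive initial credits. The second example is ICRA, with $0<\gamma<1$:
$$q_t^k=q_{t-1}^k\Big\{1+\gamma\Big[g_t^k-\sum_jq_{t-1}^jg_t^j\Big]\Big\}.\tag{2}$$

## 3 Linearization at the Limit Points

On $V_k$ the recursion $\sigma_t=F_{g_t}(\sigma_{t-1})$ is a finite Markov chain, whose closed communicating classes do not depend on $p\in\mathcal P(S)$. For such a class $\mathcal C$, take the stationary chain and put
$$A_t=DF_{g_t}(\sigma_{t-1}),\qquad \lambda_{\mathcal C}(p)=\lim_{t\to\infty}\frac1t\log\|A_t\cdots A_1\|.$$
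This top Lyapunov exponent is almost surely constant. It equals $\inf_n n^{-1}E\log\|A_n\cdots A_1\|$.

**Lemma 1** *Suppose the maps $F_g$ are differentiable at the points of $\mathcal C$ and $\lambda_{\mathcal C}(p)<0$. Then there is $v\in\mathcal C$ such that, from every $z_0$ close enough to $v$, $\operatorname{dist}(z_t,\mathcal C)\to0$ with positive probability.*

**Proof:** Choose $n$ and $\eta>0$ so that the stationary sequence
$$Y_j=\log(\|A_{jn}\cdots A_{(j-1)n+1}\|+\eta)$$
has negative mean. By the ergodic theorem there are $v\in\mathcal C$ and $M\ge0$ such that, given $\sigma_0=v$, with positive probability its partial sums stay below $M$ and tend to $-\infty$. By differentiability there is $\delta>0$ such that $|z_n-\sigma_n|\le e^{Y_1}|z_0-\sigma_0|$ whenever $|z_0-\sigma_0|\le\delta$. Iterate this inequality, starting from $|z_0-v|\le\delta e^{-M}$. •

**Remarks:** ICRA itself is not consistent. Let $K=2$, and let the scores be $(1,0)$ with probability $(1+\Delta)/2$ and $(0,1)$ otherwise. The exponent of (2) at the wrong vertex is
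$$\tfrac{1+\Delta}2\log(1+\gamma)+\tfrac{1-\Delta}2\log(1-\gamma),$$
which is negative for small $\Delta$. So Theorem 2 of (Petridis & Kehagias, 1996) needs a restriction on $\gamma$: positive credits can have limit zero. This phenomenon is classical for linear reward schemes (Norman, 1968; Lamberton, Pagès & Tarrès, 2004), and we claim no novelty for it.

The next lemma uses the cone argument of stable manifold theory (Ruelle, 1979). To reach polynomial rates we need the following result of Gouëzel and Stoyanov (2019, Theorems 1.5(4) and 1.7).

Let $A_t$, $t\in\mathbb Z$, be invertible matrices determined by the current state of a stationary, irreducible, finite Markov chain. For $n\in\mathbb Z$ let $\Phi_{t,n}$ be the linear propagator from time $t$ to time $t+n$. For each $\epsilon>0$ there are a constant $C$ and a stationary sequence $B_t\ge1$ such that
$$B_{t+1}\ge e^{-\epsilon}B_t,\qquad Prob(B_0,\dots,B_{n-1}>C)\le Ce^{-n/C},\tag{3}$$
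and every $u$ in the Oseledets space at time $t$ with exponent $\chi$ satisfies
$$B_t^{-1}e^{-\epsilon|n|}|u|\le e^{-n\chi}|\Phi_{t,n}u|\le B_te^{\epsilon|n|}|u|.\tag{4}$$

**Lemma 2** *Suppose the classifier is regular and $\lambda_{\mathcal C}(p)\ge0$ for every closed class $\mathcal C\subset V_m$. Then there is $\beta<\infty$ such that, for almost every $z_0$, with probability one,*
$$\limsup_{t\to\infty}t^\beta\operatorname{dist}(z_t,V_m)=\infty.$$

**Proof:** If $\operatorname{dist}(z_t,V_m)\to0$, then by continuity the nearest points $\sigma_t\in V_m$ eventually obey $\sigma_t=F_{g_t}(\sigma_{t-1})$. Almost surely, every such path enters a closed class. There are countably many choices of entry time and entry point, and given each of them the path has the law of the stationary chain conditioned on an event of positive probability.

We may therefore work with the stationary chain on one class. Let $Z_s$ be the compact set of displacements $x_s=z_s-\sigma_s$ whose orbits, under the local extensions in (R2), satisfy $|x_t|\le t^{-b'}$ for all $t\ge s$. We shall find a constant $b'$ such that, almost surely, $Z_s$ is null for all large $s$. By (R1) and Fubini's theorem, the lemma then holds with $\beta=b'+1$.

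*Polynomial bounds.* Choose $\kappa>0$ so that all negative exponents are at most $-3\kappa$. Choose $\epsilon\le\kappa$ smaller than half of every gap between distinct exponents. By (3), $Prob(B_0>Ce^{\epsilon n})\le Ce^{-n/C}$. By the Borel–Cantelli lemma, $B_t$ is eventually bounded by a nonrandom power of $t$.

The projections onto the Oseledets spaces are bounded by a constant times a power of $B_t$. To see this, add the spaces one at a time, in increasing order of exponent. Let $u$ lie in the new space and $w$ in the sum of the earlier ones. If $|w|\ge2|u|$, then $|u+w|\ge|u|$. Otherwise (4) and the inductive hypothesis give an $n=O(1+\log B_t)$ with $|\Phi_{t,n}w|\le\frac12|\Phi_{t,n}u|$. Since $\|\Phi_{t,n}\|\le e^{O(n)}$, this bounds $|u|/|u+w|$ as required.

Let $U_t\ne\{0\}$ be the sum of the spaces with nonnegative exponent, $H_t$ the sum of the others, and $P_t$ the projection onto $U_t$ along $H_t$. Define norms on these spaces by
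$$|u|_t=\sup_{n\ge0}e^{-\kappa n}|\Phi_{t,-n}u|,\qquad |w|_t=\sup_{n\ge0}e^{2\kappa n}|\Phi_{t,n}w|.$$
By the preceding bounds there is a constant $b$ such that, for all large $t$,
$$|\cdot|\le|\cdot|_t\le t^b|\cdot|,\qquad \|P_t\|,\ \|I-P_t\|\le t^b.$$
Also $|A_{t+1}u|_{t+1}\ge e^{-\kappa}|u|_t$ and $|A_{t+1}w|_{t+1}\le e^{-2\kappa}|w|_t$.

*An invariant cone.* Let $\alpha\le1$ be a Hölder exponent for the Jacobians, and take $b'>(3b+2)/\alpha$. The difference $y_t=u_t+w_t\in U_t\oplus H_t$ of two orbits from $Z_s$ satisfies
$$|y_{t+1}-A_{t+1}y_t|=O(t^{-\alpha b'})|y_t|.$$
Suppose $|w_t|_t\le|u_t|_t$. Then $|y_t|\le2t^b|u_t|$. So for large $t$ both components of the error have $|\cdot|_{t+1}$ norm at most $t^{-2}|u_t|$. It follows that
$$|w_{t+1}|_{t+1}\le|u_{t+1}|_{t+1},\qquad |A_{t+1}^{-1}u_{t+1}|\ge(1-Lt^{-2})|u_t|,\tag{5}$$
where $L$ bounds the norms of the inverse Jacobians.

*Volume.* Take a slice of $Z_s$ parallel to $U_s$. Differences of its points have $w_s=0$, so (5) holds at all later times. Let $W_t\subset U_t$ be the projection of the image of this slice at time $t$. By (5), the induced map from $W_t$ to $A_{t+1}^{-1}W_{t+1}$ is a bijection that multiplies distances by at least $1-Lt^{-2}$. Hence
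$$\operatorname{vol}(W_{t+1})\ge(1-Lt^{-2})^d\,\big|\det(A_{t+1}|_{U_t})\big|\operatorname{vol}(W_t).$$
The logarithms of these determinants form a bounded ergodic sequence. Its mean is the sum of the nonnegative exponents. The partial sums therefore have upper limit greater than $-\infty$: for positive mean this is the ergodic theorem, and for mean zero it is the recurrence theorem of Atkinson (1976).

But $W_t$ lies in a ball of radius $t^{b-b'}\to0$. So $\operatorname{vol}(W_s)=0$ for every slice, and $Z_s$ is null. •

The next lemma assembles three known facts about invertible matrices. In the first two, the matrices are i.i.d., and the logarithms of their norms and inverse norms are integrable.

**(F1)** If the matrices have no common invariant proper nonzero subspace, each fixed nonzero vector grows almost surely at the top rate (Furstenberg & Kifer, 1983).

**(F2)** If no finite union of proper nonzero subspaces is invariant, the multiplicity of the top exponent is the *index* of the semigroup generated by the support. The index is the least rank of a nonzero limit of scalar multiples of its elements (Guivarc'h & Raugi, 1985; Bougerol & Lacroix, 1985, Chapter III).

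**(F3)** For matrices driven by an irreducible aperiodic finite Markov chain, a simple top exponent is locally real analytic in the nonzero transition probabilities (Peres, 1991; Amorim, Durães & Melo, 2026, Theorem 1.2).

**Lemma 3** *In each of the following cases, $\lambda_{\mathcal C}=\max(f_1,\dots,f_r)$ with $r\le d$ and each $f_i$ real analytic on $\mathcal P(S)$.*

*(a) The Jacobians at the points of $\mathcal C$ are invertible.*

*(b) $\mathcal C$ is one point, and the Jacobians are nonnegative matrices with a common pattern of zeros. In this case the $f_i$ are the exponents of the nonzero irreducible diagonal blocks of the pattern. An empty maximum is $-\infty$.*

**Proof:** For block triangular matrices, the top exponent is the largest top exponent of a diagonal block. One inequality is clear. For the other, use $n\lambda\le E\log\|A_n\cdots A_1\|$, send the off-diagonal blocks to zero by a diagonal change of basis, and then let $n\to\infty$.

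(a) Fix $v\in\mathcal C$, and let $\Gamma$ be the group generated by the Jacobian products along loops at $v$. For each $\sigma\in\mathcal C$, let $T_\sigma$ be the product along some path from $v$ to $\sigma$, with $T_v=I$. Replace $DF_g(\sigma)$ by $T_{F_g(\sigma)}^{-1}DF_g(\sigma)T_\sigma$. This changes neither the exponents nor the loop products.

The new matrices lie in $\Gamma$. Indeed, if $R$ is the product along a path from $F_g(\sigma)$ back to $v$, then both $RT_{F_g(\sigma)}$ and $R\,DF_g(\sigma)T_\sigma$ are loop products. A composition series for $\Gamma$ gives at most $d$ irreducible diagonal blocks. It suffices to treat one block, so assume that $\Gamma$ is irreducible.

We claim that the multiplicity $\ell$ of the top exponent does not depend on $p$. Products over successive excursions from $v$ are i.i.d. Let $G$ be the Zariski closure of $\Gamma$, and $G^0$ its identity component, a normal subgroup of finite index. Stop the product of excursions at its first return to $G^0$. Both stopping operations have finite mean length, so they multiply all exponents by a common factor.

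The possible values of the stopped product do not depend on $p$, and they generate a Zariski dense subsemigroup of $G^0$. By Clifford's theorem, the space is a direct sum of $G^0$-irreducible subspaces. Since $G^0$ is Zariski connected, (F2) applies to each summand. By (F1), applied to the excursions, each summand carries the top exponent. Thus $\ell$ is the sum of the indices of the summands, which proves the claim.

The $\ell$-th exterior power now has a simple top exponent, equal to $\ell$ times the original one. Inserting idle steps with probability $1/2$ makes the chain aperiodic and halves the exponents. So (F3) gives analyticity.

(b) Consider one nonzero irreducible block. For a suitable multiple $n$ of its period, a product of $n$ factors is block diagonal, with one strictly positive block for each cyclic class. These blocks have equal exponents, because each factor maps the indicator vector of one class to a vector comparable to the indicator of an adjacent class.

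For i.i.d. strictly positive matrices $M_i$ from a finite set we follow Peres (1992). By Birkhoff's contraction of the positive cone, the quantity
$$\log\big(|M_1\cdots M_t\mathbf1|/|M_2\cdots M_t\mathbf1|\big)$$
changes by $O(\theta^t)$, uniformly, when $t$ is increased by one, for some $\theta<1$. Its expectations are polynomials in the probabilities and converge to the exponent. The bound $O(\theta^t)$ makes them converge uniformly for nearby complex weights of sum one. Hence the exponent is analytic. •

## 4 Convergence

Call $S$ *balanced* if the origin is interior to the convex hull of the vectors $(g^1-g^2,\dots,g^1-g^K)$, $g\in S$. The set $\{0,1\}^K$ is balanced, and so are its small perturbations and their finite supersets. For balanced $S$ there is $p^*\in\mathcal P(S)$ at which all the $a_k$ are equal. Moreover, the functions $\xi_k=a_1-a_k$, $k\ge2$, can be completed to affine coordinates centered at $p^*$.

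We start with the parity argument, in the form we need.

**Lemma 4** *Let $S$ be balanced, and let finitely many real analytic functions $f_i$ on $\mathcal P(S)$ be given. There is a law $p$, with predictor 1 best, such that:*

*(i) no $f_i$ vanishes at $p$ unless it vanishes identically;*

*(ii) any $K-2$ or fewer of the $f_i$ that are negative at $p$ are also simultaneously negative at some law $p'$ for which another predictor is best.*

**Proof:** Give the coordinates positive weights $\omega_j$ that are linearly independent over the rationals. The Taylor series at $p^*$ of each nonzero $f_i$ then has a unique monomial of least weight. Let $c_i$ be its coefficient and $\nu_{ik}$ its degree in $\xi_k$.

For $\varepsilon\in\{\pm1\}^{K-1}$, let $p(\varepsilon)$ have coordinates $\xi_k=\varepsilon_ks^{\omega_k}$, with the remaining coordinates equal to $s^{\omega_j}$. For small $s>0$,
$$\operatorname{sign}f_i(p(\varepsilon))=\operatorname{sign}(c_i)\prod_k\varepsilon_k^{\nu_{ik}}.\tag{6}$$
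The $\xi_k$ are nonzero and distinct, so each $p(\varepsilon)$ has a best predictor. It is predictor 1 exactly when $\varepsilon=(1,\dots,1)$. Call that law $p$; it satisfies (i).

For $r\le K-2$ chosen indices $i$, the products in (6) define a homomorphism from $\{\pm1\}^{K-1}$ to $\{\pm1\}^r$. Take $p'=p(\varepsilon)$ for a nontrivial $\varepsilon$ in its kernel. •

We can now prove the memory bound.

**Theorem 5** *Consider a regular, consistent classifier on $S=\{0,1\}^K$ with $d\le K-2$ registers. For every $m$ there is a nonempty open set of laws in $\mathcal P(S)$, with $m$ best, each of which has the following property. For some $\beta<\infty$ and almost every $z_0$,*
$$\limsup_{t\to\infty}t^\beta\operatorname{dist}(z_t,V_m)=\infty\quad\text{with probability one.}$$

**Remarks:** By (1), the threshold $K-1$ is exact. No symmetry among the predictors is assumed, the registers need not represent credits, and the sets $V_k$ may have any finite size. The proof applies to every balanced $S$.

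**Proof:** Take $m=1$. Apply Lemma 4 to all the functions that Lemma 3(a) supplies for the closed classes in $V_1$.

Suppose $\lambda_{\mathcal C}(p)<0$ for one of these classes. Its functions number at most $K-2$ and are all negative at $p$. Hence $\lambda_{\mathcal C}(p')<0$ for a law $p'$ with a different best predictor. By Lemma 1 and (R2), a set of initial states of positive measure is then attracted to $V_1$ under $p'$ with positive probability. This contradicts consistency.

So each closed class in $V_1$ has a function $f_i$ which is positive at $p$ or identically zero. All the exponents $\lambda_{\mathcal C}$ are therefore nonnegative on a neighborhood of $p$, and Lemma 2 completes the proof. •

We turn to adders and multipliers. A *polynomial credit scheme* is a recursion $q_t=F(q_{t-1},g_t)$, where $F$ is a polynomial that maps the open probability simplex into itself for every $g\in[0,1]^K$. It is *correct* if $q_t^m\to1$ with probability one, for every positive $q_0$ and every finitely supported law with best predictor $m$. Regularity is not assumed.

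**Theorem 6** *For every correct polynomial credit scheme, $K\ge2$, and every $m$, there is a finitely supported law with $m$ best such that, for every positive $q_0$,*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t<T}E(1-q_t^m)>0.$$

**Remarks:** The degree of $F$ is arbitrary. The first step of the proof shows that exponential stability at a vertex would force the Bayesian multiplier $\exp(c(g^2-g^1))$ to appear in the Jacobian. The theorem concerns schemes that receive the scores $g^k$ and rank by their means. It does not cover a module that is also supplied with $\exp(g^k)$.

**Proof:** Take $m=1$, and use coordinates $x=(q^2,\dots,q^K)$ with the $\ell^1$ norm $|x|=1-q^1$. Under a constant input whose first component is strictly largest, the credits converge to $x=0$. So $F(0,g)=0$ on an open set of $g$, and hence for all $g$. Thus
$$F(x,g)=A(g)x+O(|x|^2),$$
where $A(g)$ is a nonnegative polynomial matrix of order $K-1$. Write $\lambda$ for its top exponent.

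*Step 1: some finitely supported law with predictor 1 best has $\lambda\ge0$.* Suppose not. Choose balanced finite sets $S_1\subset S_2\subset\cdots$ with dense union, avoiding the zeros of all entries of $A$ that do not vanish identically. On $\mathcal P(S_n)$ we have $\lambda<0$ when predictor 1 is best. By Lemma 1, $\lambda\ge0$ when another predictor is best.

By Lemmas 3(b) and 4, the pattern of $A$ has at least $K-1$ nonzero diagonal blocks. So every block is scalar, and
$$\lambda=\max_if_i,\qquad f_i(p)=\sum_{g\in S_n}p_g\log A_{ii}(g).$$
By continuity, $\lambda=0$ on the set where $a_1=a_2>a_k$ for all $k\ge3$. This is a nonempty open part of a hyperplane, so one of the affine functions $f_i$ vanishes on the whole hyperplane. Thus $f_i=c(a_2-a_1)$, and $c\ne0$ because $f_i<0$ when predictor 1 is best. In other words,
$$A_{ii}(g)=\exp\big(c(g^2-g^1)\big)\qquad(g\in S_n).\tag{7}$$
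The same $i$ occurs for infinitely many $n$, and then $c$ is fixed by any point of $S_1$ with $g^1\ne g^2$. By density, (7) holds on the whole cube. This is impossible for a polynomial.

*Step 2: comparison with the linear recursion.* Fix the law given by Step 1. For $g$ in its support and a row $i$, let $J=\{j:A_{ij}(g)>0\}$. Let $\hat x$ be $x$ with the coordinates in $J$ set to zero. Since $F_i(\hat x,g)\ge0$, integration from $\hat x$ to $x$ gives
$$F_i(x,g)\ge\sum_{j\in J}x_j\big(A_{ij}(g)-O(|x|)\big).$$
Hence there are $C,\delta>0$ such that, componentwise,
$$F(x,g)\ge e^{-C|x|}A(g)x\qquad(|x|\le\delta).\tag{8}$$

Since $x_t\to0$, there is a finite input word of positive probability after which, with some probability $\pi>0$, the bound $|x_t|\le\delta$ holds forever. It suffices to prove the theorem for the process restarted after that word. Let $\tau$ be its first time with $|x_t|>\delta$, so that $Prob(\tau=\infty)=\pi$. Let $c_0>0$ be the least coordinate of $x_0$.

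*Step 3: the logarithmic bound.* Put $r_t=\sum_{s<t}E|x_s|$. For $t\ge1$ let $n=\min(t,\tau)$. By (8),
$$|x_n|\ge c_0\exp\Big(-C\sum_{s<t}|x_s|\Big)\|A(g_n)\cdots A(g_1)\|.$$
Cut an input stream into successive i.i.d. segments using the bounded stopping rule $n$. Submultiplicativity and the law of large numbers give
$$E\log\|A(g_n)\cdots A(g_1)\|\ge\lambda E(n)\ge0.$$
Therefore $E\log|x_n|\ge\log c_0-Cr_t$. Since $\log|x_n|\le0$,
$$E(\log|x_t|\mid\tau=\infty)\ge(\log c_0-Cr_t)/\pi.$$
Jensen's inequality now yields
$$r_{t+1}-r_t=E|x_t|\ge c_1e^{-\rho r_t},\qquad \rho=C/\pi,\quad c_1=\pi c_0^{1/\pi}.$$
Consequently $e^{\rho r_{t+1}}\ge e^{\rho r_t}+\rho c_1$, and $r_T\ge\rho^{-1}\log T-O(1)$. •

## 5 Examples

**1. One Register.** The first example shows that the polynomial conclusion of Theorem 5 cannot be strengthened. The single register tests the current candidate against one rival at a time. Its distance from the candidate's limit point determines which rival is tested.

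**Theorem 7** *For every $K\ge2$ and $\beta\ge1$ there is a regular classifier on $S=\{0,1\}^K$, with $X=[1,K]$ and $V_k=\{k\}$, that has the following property. For every law in $\mathcal P(S)$ with best predictor $m$, and for all but countably many $z_0$, we have $|z_t-m|=O(t^{-\beta})$ with probability one.*

**Remarks:** The Jacobians below have Hölder exponent $1/\beta$. If the tail $y^{-\beta}$ in the construction is replaced by $e^{-y}$, the maps remain Lipschitz and the convergence becomes exponential. So Theorem 5 is false for classifiers that are merely Lipschitz.

**Proof:** Choose a smooth decreasing diffeomorphism $\psi:\mathbb R\to(0,1)$ with $\psi(y)+\psi(-y)=1$ and $\psi(y)=y^{-\beta}$ for $y\ge3$. A state $z$ between adjacent integers $k$ and $k'$ has *depth* $y$ at $k$ if $|z-k|=\psi(y)$. Its depth at $k'$ is then $-y$.

Let $L_n=\exp(2^n)$, $n\ge0$. For each ordered adjacent pair $(k,k')$, choose probability vectors $w(y)$, $y\ge0$, on the rivals $j\ne k$, smooth in $y$, such that:

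- $w(y)$ is concentrated on $k'$ for $y\le2$;
- $w(y)$ is concentrated on one rival $j_n$ for $eL_n\le y\le L_{n+1}$, where $j_n$ cycles through all rivals;
- the first two derivatives of $w$ with respect to $\log y$ are bounded.

All the maps fix the integers. For $g\ne\mathbf1=(1,\dots,1)$, the map $F_g$ changes the depth at the nearest integer $k$ by
$$y\mapsto y+h,\qquad h=\eta\Big(g^k-\sum_{j\ne k}w_j(y)g^j\Big).\tag{9}$$
The formulas for $k$ and $k'$ agree near their midpoint. Choose $0<\eta\le1$ so small that (9) has positive derivative.

Near an integer, (9) maps the distance $x=y^{-\beta}$ to $x(1+hx^{1/\beta})^{-\beta}$. The first derivative of this map is $1+O(x^{1/\beta})$ and the second is $O(x^{1/\beta-1})$. This gives (R2).

For $g=\mathbf1$, formula (9) would give the identity. Instead let $F_{\mathbf1}$ be a smooth self-map of $[1,K]$, with finitely many critical points, that is the identity where $|y|\ge2$. Require it to translate the central set $\{|y|\le1\}$ of each unit interval onto that of the next interval, cyclically.

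All the maps satisfy (R1) and are finite-to-one. Exclude the countably many initial states that some input word sends to an integer. Let $D=\{|y|\le3\}$. Outside $D$ every input obeys (9), and the nearest integer does not change. We prove three facts.

(a) *From any point of $D$, a word of bounded length leads to depth at least 4 at $m$.* The input $\mathbf1-e_k$ lowers the depth at $k$ by $\eta$, so it leads to a central set. Repeating $\mathbf1$ then leads to a central set adjacent to $m$. From there, each input $e_m$ raises the depth at $m$ by $\eta$.

(b) *From depth at least 4 at $m$, the state never returns to $D$ with probability at least $1-e^{-\Delta}$.* Here $|h|\le\eta$ and the conditional mean of $h$ is at least $\eta\Delta$. So $e^{-\Delta y_t}$ is a supermartingale until the return to $D$, which gives the bound. Moreover, on any path that stays near $m$ outside $D$, the martingale law of large numbers gives $\liminf y_t/t\ge\eta\Delta$.

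(c) *From any depth at $k\ne m$, the state reaches $D$ with probability one.* Take a large $n$ with $j_n=m$, and put $l=eL_n$. While the depth is in $[l,L_{n+1}]$, the process $e^{\Delta y_t}$ is a supermartingale. So each entry into this interval from below crosses it, before dropping below $l$, with probability at most $e^{-\Delta(L_{n+1}-l-1)}$.

From depth at most $l+1$, a run of $N=\lceil(l+1)/\eta\rceil$ inputs $\mathbf1-e_k$ reaches $D$. The expected time spent at such depths before reaching $D$ is therefore at most $N(\min_gp_g)^{-N}=e^{O(L_n)}$. As $L_{n+1}=L_n^2$, the probability of reaching $L_{n+1}$ before $D$ is at most $e^{O(L_n)-\Delta L_n^2}$, which tends to zero. Finally, the same runs show that a path of bounded depth reaches $D$ almost surely.

By (a) and (b), each visit to $D$ has a probability bounded below of leading to a final escape. So there are finitely many visits. By (c), the state eventually stays near $m$. By (b), $|z_t-m|=y_t^{-\beta}=O(t^{-\beta})$. •

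**2. Adders and Multipliers.** The second example shows that Theorem 6 is sharp in $T$. Consider
$$q_t^k=q_{t-1}^k+(q_{t-1}^k)^2\sum_j(q_{t-1}^j)^2\,(g_t^k-g_t^j).\tag{10}$$
This is a full-information form of the linearized log-barrier update of (Zimmert & Marinov, 2024), with the denominator cleared. Like ICRA, it stores only the credits and takes $O(K)$ operations per step. It has no step size to tune.

**Theorem 8** *The recursion (10) is a correct polynomial credit scheme. For every i.i.d. score law on $[0,1]^K$ with best predictor $m$ and gap $\Delta$, and for every positive $q_0$,*
$$\sum_{t<T}E(1-q_t^m)\le\frac{K-1}{\Delta}\log(T+1)+C,$$
*where $C$ depends only on $K$, $\Delta$ and $q_0^m$.*

**Proof:** The increments in (10) sum to zero. The $k$-th has modulus at most $(q^k)^2(1-q^k)^2\le q^k/4$, so the open simplex is preserved.

Write $u=q^m$, $x=1-u$ and $s=\sum_{j\ne m}(q^j)^2$, so that $x^2/(K-1)\le s\le1$. Conditionally on the past, the increment $I$ of $u$ satisfies
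$$|I|\le u^2s,\qquad E(I)\ge\Delta u^2s.$$
Let $u_*=\Delta/32$. Let $\phi(u)=1/u$ for $u\le u_*$, continued by its tangent line for $u\ge u_*$. Then $\phi'(u)\le-u^{-2}$.

If $u>2u_*$, the step stays in the linear part of $\phi$. Otherwise the Taylor remainder is at most $8u^{-3}I^2\le8us^2\le\Delta s/2$. In both cases
$$E\phi(u+I)-\phi(u)\le-\Delta s/2.$$
Since $\phi$ is bounded below, $\sum_tE(x_t^2)$ is bounded in terms of $K$, $\Delta$ and $q_0^m$. In particular $x_t\to0$ with probability one.

Next, $\Psi(u)=-\log(1-u+1/T)$ is convex, and its range on $[0,1]$ has length $\log(T+1)$. Therefore
$$E\Psi(u+I)-\Psi(u)\ge\frac{\Delta}{K-1}\,\frac{u^2x^2}{x+1/T}\ge\frac{\Delta}{K-1}\Big(u^2x-\frac1T\Big).$$
Summing over $t<T$ gives
$$\sum_{t<T}E(u_t^2x_t)\le\frac{K-1}{\Delta}\log(T+1)+1.$$
The inequality $x\le u^2x+2x^2$ completes the proof. •

## 6 Conclusions

For regular, consistent classifiers on binary scores of full support, the $K-1$ free credits stored by ICRA are exactly the memory needed to converge faster than every power of $t$. Every fixed power is available with one register. For schemes that store only the credits, restriction to adders and multipliers raises the expected misassigned credit from a constant to order $\log T$, and no further.

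Both lower bounds use the requirement that the classifier be correct for arbitrarily small gaps. We have not determined the number of registers needed when the gap is known to exceed a fixed constant, or when the limit sets may be infinite. We also leave open whether a polynomial network with auxiliary registers can settle exponentially fast on finite limit sets, for all i.i.d. scores in $[0,1]^K$ with a best predictor.
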